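# Whose Variance Counts? Action-Level Gap-Dependent Regret Bounds for Tabular MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. (2025) bound the regret in episodic MDPs by a sum of inverse gaps, multiplied by the largest total variance of a trajectory conditioned on visiting a state. This charges a suboptimal action for two kinds of noise that it does not produce: noise earlier in the episode, and the noise of the other actions at its state. We determine when these charges are real.

We give an algorithm for unknown transitions whose expected regret, when optimal actions are unique, is
$$O\Big(\sum_{x}\frac{\mathtt{Var}^{\rm c}(x)}{\bar\Delta(x)}\,\iota+S^3AH^4\iota^2\Big),\qquad \iota=O(\log (SAHK)).$$
The sum runs over state-action pairs, *including optimal ones*, and $\bar\Delta(x)$ is the distance in $Q^*$-value to the best other action. The numerator counts the variance from $x$ onward, plus the variance of earlier rewards that have not yet been reported. The algorithm works even if only the total return of each episode is observed.

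Two lower bounds show that both charges are necessary. Unreported past variance must be paid in full. Unlike in bandits, so must the variance of optimal actions, up to logarithms: any bound that omits it fails by a factor $\tilde\Omega(SH)$, even with known transitions and every reward observed.

## 1 Introduction

In episodic reinforcement learning, an agent interacts for $K$ episodes with an unknown Markov decision process (MDP) that has $S$ states, $A$ actions and horizon $H$. Worst-case regret grows like $\sqrt K$, but an instance with large suboptimality gaps or little noise can be much easier.

For bandits, the way gaps and noise combine is well understood. UCB-V has regret $O(\sum_a(\sigma_a^2/\Delta_a+1)\log K)$, summed over suboptimal arms (Audibert et al., 2009). Each arm pays for its own variance, and the variance of the optimal arm is free.

For MDPs, Chen et al. (2025) prove a bound whose gap-dependent part is, up to logarithms,
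$$\sum_{\Delta(x)>0}\frac{H^2\wedge\mathtt{Var}^{\rm c}_{\max}}{\Delta(x)}+\sum_{\Delta(x)=0}\frac{H^2\wedge\mathtt{Var}^{\rm c}_{\max}}{\Delta_{\min}},\qquad 
\mathtt{Var}^{\rm c}_{\max}=\max_{\pi,s,h}\mathbb E^\pi\Big[\sum_{t=1}^H\mathtt{Var}^*(x_t)\,\Big|\,s_h=s\Big].$$

This quantity has two unusual features. Its sum starts at $t=1$, so it includes variance accumulated *before* the state is reached. It also conditions on a *state* and not on an action, so it includes the variance of the optimal action there.

Their lower bound tests neither feature. In their instance, the dominant noise arises at the decision itself, and all actions there have variance of the same order. We therefore ask:

> ***Must a learner pay for variance that its suboptimal actions do not produce?***

**Our contributions.** We define a variance $\mathtt{Var}^{\rm c}(x)$ for each pair (Definition 1) and study
$$\Gamma_{\rm sub}=\sum_{x\text{ suboptimal}}\frac{\mathtt{Var}^{\rm c}(x)}{\Delta(x)},\qquad \Gamma_{\rm opt}=\sum_{x\text{ optimal}}\frac{\mathtt{Var}^{\rm c}(x)}{\bar\Delta(x)}.$$
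For an optimal action, $\bar\Delta$ is its lead over the runner-up at the same state.

1. **These two sums suffice** (Theorem 1). One algorithm has gap-dependent term $O((\Gamma_{\rm sub}+\Gamma_{\rm opt})\iota)$. Rewards may be reported at every step, at designated states, or only at the end.
2. **The past counts when it is unreported** (Theorem 2). For any prescribed small gaps and any prescribed past and present variances, there is an instance with regret $\Omega(\Gamma_{\rm sub}\log K)$. This holds even if nothing random happens from the decision onward.
3. **Optimal actions count** (Theorem 3). No algorithm attains the bandit-style bound $\tilde O(\Gamma_{\rm sub}+\mathrm{poly}(S,A,H))$. It fails by a factor $\tilde\Omega(SH)$, and $\Gamma_{\rm opt}$ is tight up to logarithms.

In bandits, the optimal arm's variance and the runner-up gap appear in best-arm identification (Lu et al., 2021), but not in regret. In MDPs they appear in regret too. The reason is that rejecting one action can require checking many later decisions.

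**Technical novelty.** Our algorithm puts a logarithmic barrier on both the probability of taking an action and the probability of declining it. The noise of an action then affects only that action's learning rate.

We also weight the signal at step $h$ by $1+h/H$. The increasing weights absorb relative errors of order $1/H$ in the visiting probabilities, so unknown transitions cost only a gap-free term.

Theorem 3 cannot come from changing the MDP at one pair. It uses two random families of MDPs whose parameters have matching moments.

**Paper overview.** Section 2 reviews earlier work and Section 3 gives definitions. Section 4 presents the algorithm and upper bound, and Section 5 the lower bounds. Complete proofs are in the appendices.

## 2 Related works

**Gap-dependent regrets.** Simchowitz and Jamieson (2019) prove finite-time bounds for optimistic algorithms. They also show that such algorithms pay $S/\Delta_{\min}$ when a slightly suboptimal action leads to many states. Xu et al. (2021) avoid this term with a different algorithm, whose analysis was repaired by Zhang et al. (2025). The instance in Theorem 3 has the shape of the Simchowitz–Jamieson instance, but our conclusion concerns variances and holds for every algorithm.

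**Variance-aware regrets.** Dann et al. (2021) divide one-step variances by "return gaps". Their bound contains no past variance, but it can charge every optimal pair behind a mistake at the gap of that mistake. It requires per-step rewards and is incomparable with ours in that setting. Zhang et al. (2026) give variance-aware bounds for Q-learning.

The closest upper bound is that of Li et al. (2026). For known transitions and per-step rewards, they use a forward-looking variance maximized over the actions at a state, and they note that $\mathtt{Var}^{\rm c}_{\max}$ also looks backward. Theorem 3 shows that their maximum over actions cannot simply be dropped.

**Unreported rewards.** Efroni et al. (2021) study feedback on whole trajectories, and Du et al. (2025) study feedback on segments. Ito et al. (2025) prove gap-dependent upper and lower bounds for trajectory feedback, without variances.

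| Result | Transitions | Rewards seen | Gap-dependent term |
|---|---|---|---|
| Xu et al. (2021) | unknown | every step | $\sum_{\rm sub}H^5/\Delta(x)$ |
| Chen et al. (2025) | unknown | every step | $(H^2\wedge\mathtt{Var}^{\rm c}_{\max})\big(\sum_{\rm sub}1/\Delta(x)+SH/\Delta_{\min}\big)$ |
| Li et al. (2026) | known | every step | $\sum_{\rm sub}\max_b\mathtt{Var}^{\rm c}(s,b)/\Delta(s,a)$, counting reward noise only |
| Ito et al. (2025) | known | total only | $\sum_{\rm sub}H^2/\Delta(x)$ |
| Ito et al. (2025) | unknown | total only | $\mathrm{poly}(S,A,H)/\Delta_{\min}$ |
| **This work** | unknown | any checkpoints | $\Gamma_{\rm sub}+\Gamma_{\rm opt}$ |

*Table 1: Bounds for unique optimal actions, without logarithms and gap-free terms.*

**Tools that we borrow.**

- Our reward estimator is that of Ito et al. (2025), with a learned baseline.
- Log-barrier updates and self-bounding arguments appear in Wei and Luo (2018). Regularizing a probability together with its complement appears in Zimmert et al. (2019).
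- Confidence sets of occupancy measures are from Rosenberg and Mansour (2019) and Jin et al. (2020).
- Our bonus and step weights are related to the bias cancellation of Lee et al. (2020) and the dilated bonuses of Luo et al. (2021).
- The idea that moment matching makes positivity hard to test is from Juditsky and Nemirovski (2002).

## 3 Preliminaries

**Notations.** $O(\cdot)$ and $\Omega(\cdot)$ hide universal constants, and a tilde also hides logarithms. We write $z_+=\max\{z,0\}$ and set $\iota=\log(6S^2AHK^2)$.

**Finite-horizon MDPs.** Each step $h\in[H]$ has its own set $\mathcal S_h$ of $S$ states, so a state determines its step. State $s$ has a known nonempty action set $\mathcal A(s)$ of size at most $A$. It is a *decision state* if $|\mathcal A(s)|\ge2$. Let $\mathcal X$ be the set of pairs $x=(s,a)$ at decision states.

Playing $x_h=(s_h,a_h)$ gives a reward $r'_h\ge0$ with mean $r(x_h)$ and variance $\sigma^2(x_h)$. Independently, it gives a next state $s_{h+1}\sim P_{x_h}$. We write the initial distribution as $P_{x_0}$ for a dummy pair $x_0$ that begins every episode. Transitions and reward laws are unknown.

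As in Chen et al. (2025), we assume that $Y=\sum_hr'_h\le H$ on every possible trajectory.

**Feedback.** There is a known set $\mathcal C$ of *checkpoint* states. The learner observes its states, its actions and the total $Y$. On reaching a checkpoint, it is also told the sum of the rewards so far. Taking all states as checkpoints gives the usual model, and $\mathcal C=\emptyset$ gives trajectory feedback.

Let $\tau_h$ be the last $t\le h$ with $s_t\in\mathcal C$, or $1$ if there is none. After the episode, the learner knows
$$y_h=\sum_{t=\tau_h}^Hr'_t\in[0,H].$$

**Policies and learning objective.** Policies are Markov and may be randomized. The functions $V^\pi,Q^\pi,V^*,Q^*$ have their usual meanings, $V_0^\pi=\mathbb E^\pi[Y]$, and $\pi^*$ is a deterministic optimal policy. Values at reachable states lie in $[0,H]$.

The occupancy measure $d^{P',\pi}$ gives the probability of visiting each state or pair under kernel $P'$ and policy $\pi$. The regret is $\mathrm{Regret}(K)=\sum_{k=1}^K(V_0^*-V_0^{\pi_k})$.

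**Gap quantities.** Let $\Delta(s,a)=V^*(s)-Q^*(s,a)$, and let $\Delta_{\min}$ be the smallest positive gap. For $(s,a)\in\mathcal X$, let
$$\bar\Delta(s,a)=\Big|Q^*(s,a)-\max_{b\ne a}Q^*(s,b)\Big|.$$
This equals $\Delta(s,a)$ for a suboptimal action. It vanishes only for tied optimal actions.

**Variance quantities.** The one-step variance is $\mathtt{Var}^*(x)=\sigma^2(x)+\mathbb V_{s'\sim P_x}[V^*(s')]$.

**Definition 1 (Conditional total variance of a pair).** For a pair $x$ at step $h$,
$$\mathtt{Var}^{\rm c}(x)=\max_\pi\ \mathbb E^\pi\Big[\underbrace{\sum_{t=\tau_h}^{h-1}\sigma^2(x_t)}_{\text{unreported past}}+\sum_{t=h}^H\mathtt{Var}^*(x_t)\ \Big|\ x_h=x\Big].$$
The maximum is over policies that reach $x$. It is $0$ if there are none.

A randomized Markov policy is a mixture of deterministic ones, so a deterministic policy attains the maximum. Hence $\mathtt{Var}^{\rm c}(x)\le\mathtt{Var}^{\rm c}_{\max}$. Lemma 3 also gives $\mathtt{Var}^{\rm c}(x)\le7H^2$. The sums $\Gamma_{\rm sub}$ and $\Gamma_{\rm opt}$ range over $\mathcal X$.

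## 4 Main Results

### 4.1 Algorithm Overview: Two-Sided Barrier

**Confidence sets.** Let $n_k(x)$ be the larger of $1$ and the number of visits to $x$ before episode $k$. Let $\hat P^k_x$ be the empirical transition law, taken uniform if $x$ is unvisited. Define
$$\mathcal P_k=\Big\{P':\ \Big|\sqrt{P'_x(s')}-\sqrt{\hat P^k_x(s')}\Big|\le2\sqrt{\iota/n_k(x)}\ \text{ for all }x,s'\Big\}.$$
Let $\mathcal Q_k$ be the set of all $d^{P',\pi}$ with $P'\in\mathcal P_k$.

Each entry of $P'$ is confined to an interval, so the constraints are linear in the flows $q(x)P'_x(s')$. Thus $\mathcal Q_k$ is a polytope. It contains a strictly positive point, obtained by mixing $\hat P^k$ with a little of the uniform kernel and playing uniformly.

**Coordinates.** Each $x=(s,a)\in\mathcal X$ has two coordinates, $j=(x,+)$ and $j=(x,-)$. For an occupancy measure $q$, put
$$q[x,+]=q(x),\qquad q[x,-]=q(s)-q(x).$$

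**Baseline.** Let $\phi_h\in\{0,1\}^N$, with $N\le2SAH$, be indexed by all pairs and states. It marks the pairs $x_{\tau_h},\dots,x_{h-1}$ and the state $s_h$. In episode $k$, we predict $y_h^k$ by the Vovk–Azoury–Warmuth rule
$$\hat y_h^k=\text{projection onto }[0,H]\text{ of }\ (\phi_h^k)^\top\Big(I+\sum_{i\le k}\phi_h^i(\phi_h^i)^\top\Big)^{-1}\sum_{i<k}y_h^i\phi_h^i.\tag{1}$$

**Algorithm 1.** Start with $q_1(s,a)=1/(S|\mathcal A(s)|)$ and $\beta_1[j]=8H$. In episode $k$:

1. Play $\pi_k(a|s)=q_k(s,a)/q_k(s)$ at decision states.
2. For each $x=(s,a)\in\mathcal X$ at step $h$, form the signal
$$g_k(x)=w_h\,\mathbf 1\{x_h^k=x\}\,(1-\pi_k(a|s))\,(y_h^k-\hat y_h^k),\qquad w_h=1+h/H,$$
and set $g_k[x,\pm]=\pm g_k(x)$.
3. For each decision state, compute
$$e_k(s)=\max_{P'\in\mathcal P_k}\Big(|d^{P',\pi_k}(s)-q_k(s)|-\frac{q_k(s)}{4H}\Big)_+ .$$
Set the bonuses $b_k[x,+]=2He_k(s)\pi_k(a|s)$ and $b_k[x,-]=0$.
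4. Set $f_k=g_k+b_k$ and $\beta_{k+1}[j]=\sqrt{\beta_k[j]^2+g_k[j]^2/\iota}$. Update
$$q_{k+1}\in\arg\min_{q\in\mathcal Q_{k+1}}\sum_j\Big(\frac{\beta_k[j]-f_k[j]}{q_k[j]}\,q[j]-\beta_{k+1}[j]\log q[j]\Big).\tag{2}$$

Step 3 needs the largest and smallest probability of reaching $s$, each of which is a dynamic program. Step 4 is a convex program of polynomial size, which we treat as solved exactly. No gap or variance is an input.

### 4.2 Gap-dependent Upper Bound

**Theorem 1.** For every MDP and every checkpoint set, Algorithm 1 satisfies
$$\mathbb E[\mathrm{Regret}(K)]=O\Big(\sum_{x\in\mathcal X}\min\Big\{\frac{\mathtt{Var}^{\rm c}(x)\,\iota}{\bar\Delta(x)},\ \sqrt{\mathtt{Var}^{\rm c}(x)K\iota}\Big\}+S^3AH^4\iota^2\Big),$$
where the ratio is read as $+\infty$ if $\bar\Delta(x)=0$. With unique optimal actions, the bound is $O((\Gamma_{\rm sub}+\Gamma_{\rm opt})\iota+S^3AH^4\iota^2)$.

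**Remark 1.** With unique optimal actions, each optimal action has the same $\bar\Delta$ as its runner-up. Therefore
$$\Gamma_{\rm sub}+\Gamma_{\rm opt}\le2\sum_{\Delta(x)>0}\frac{7H^2\wedge\mathtt{Var}^{\rm c}_{\max}}{\Delta(x)}.$$
So the first sum of Chen et al. (2025) is attainable without their $\Delta_{\min}$ term, and without observing any individual reward. Their guarantee is stronger in other respects: it holds with high probability, has a smaller gap-free term, and stays logarithmic under ties.

### 4.3 Proof Sketch

**Potential.** We follow $\sum_j\beta_k[j]u[j]/q_k[j]$, where $u$ is a slightly smoothed optimal occupancy measure. Update (2) bounds the accumulated drift $\sum_k\sum_ju[j]f_k[j]/q_k[j]$ in terms of $\iota\sum_j\beta_{K+1}[j]$ and the bonuses.

**From drift to regret.** With exact visiting probabilities and no weights, the expected drift would telescope to the regret. With inexact probabilities, consecutive terms no longer cancel. However, all of them are expectations of the nonnegative function $V^*-V^{\pi_k}$. Increasing weights therefore absorb relative errors up to $1/(4H)$, and the bonus covers the rest.

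**End of proof.** Up to lower-order terms, $\iota\beta_{K+1}[x,\pm]$ has expectation $O(\sqrt{\iota\,\mathtt{Var}^{\rm c}(x)\bar N(x)})$. Here $\bar N(x)$ counts plays of $x$ with weight $(1-\pi_k(a|s))^2$. Because of this weight, $\sum_x\bar\Delta(x)\bar N(x)$ is at most twice the regret, even with optimal actions included. The AM–GM inequality finishes the argument.

## 5 Gap-Dependent Lower Bounds

Both results allow the learner to know the transitions and to use history-dependent policies.

**Theorem 2 (Unreported past variance counts).** Let $S\ge4$, $H\ge2$ and $m=\lfloor S/2-1\rfloor(H-1)$. For each $i\in[m]$, prescribe:

- gaps $\Delta_{i,a}\in[0,1/8]$ for $a\in[A]$, where $A\ge2$ and exactly one gap is zero;
- a past variance level $L_i$ and present variance levels $L_{i,a}$, all in $[0,H^2/16]$.

There is an MDP with $m$ decision states and these gaps for which the following holds whenever no decision state is a checkpoint. Its variances are $\mathtt{Var}^{\rm c}(i,a)=(L_i+L_{i,a})/28$, of which $L_i/28$ comes from the past. If $K\ge(18m/\Delta_{\min})^8$ and an algorithm has expected regret at most $K^{3/4}$ on every MDP of this size, then on this MDP
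$$\mathbb E[\mathrm{Regret}(K)]\ge\tfrac1{96}\,\Gamma_{\rm sub}\log K.$$

Take all $L_{i,a}=0$, so that every decision has a deterministic outcome. Then $\Gamma_{\rm opt}\le\Gamma_{\rm sub}$, and Theorem 2 matches the gap-dependent term of Theorem 1. If the decision states of this same MDP are made checkpoints, both sums vanish and the regret becomes gap-free.

**Theorem 3 (The variance of optimal actions counts).** There are universal constants $c,m_0>0$ with the following property. Let $A\ge2$ and $m=(S-2)(H-1)\ge m_0$, and let
$$0<L\le H^2,\qquad 0<\Delta\le c\sqrt L/\log^2m,\qquad K\ge mL/\Delta^2 .$$
For every algorithm, even one that observes every reward, there is an MDP with unique optimal actions on which one of the following holds.

**(a)** $\Gamma_{\rm sub}=O(L\sqrt{\log m}/\Delta)$, $\ \Gamma_{\rm opt}\le mL/\Delta$, and $\ \mathbb E[\mathrm{Regret}(K)]\ge\dfrac{c\,mL}{\Delta\log^{7/2}m}$.

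**(b)** $\Gamma_{\rm sub}\le mL/\Delta$ and $\ \mathbb E[\mathrm{Regret}(K)]\ge\dfrac{cK\Delta}{\sqrt{\log m}}$.

In particular, if $K\ge m^2L/\Delta^2$, then in both cases
$$\mathbb E[\mathrm{Regret}(K)]=\Omega\Big(\frac{m}{\log^4m}\max\{\Gamma_{\rm sub},\,L/\Delta\}\Big).$$

**Proof sketch.** The learner either exits with a fixed reward or enters a region of $m$ states. Each state there has a safe action and a noisy action.

In one family of MDPs, every noisy action is optimal and entering is slightly suboptimal. Entering is then the only suboptimal action with any variance. In a second family, the noisy actions have the same average mean, but some are worse than the safe action. Avoiding those makes entering optimal.

The two distributions of means share about $\log m$ moments. Telling the families apart therefore takes $\tilde\Omega(L/\Delta^2)$ samples per state, and each sample costs one entry.

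**Discussion.** Take $L=1$, a sufficiently small inverse-polynomial $\Delta$, and $K=\lceil m^2/\Delta^2\rceil$. Theorem 3 then rules out, for every $\alpha>0$, any guarantee of the form
$$\big((SH)^{1-\alpha}\,\Gamma_{\rm sub}+\mathrm{poly}(S,A,H)\big)\cdot\mathrm{polylog}(S,A,H,K,1/\Delta_{\min}).$$
For an algorithm with worst-case regret at most $K^{3/4}$, case (b) is impossible once $K$ is polynomially large. Such an algorithm pays $\tilde\Omega(\Gamma_{\rm opt})$ on an instance where $\Gamma_{\rm sub}$ is smaller by a factor $\tilde\Omega(SH)$.

## 6 Conclusion

Both unusual features of the conditional total variance reflect real costs. Past noise matters when it comes from rewards that have not been reported. The variance of an optimal action matters too, and it suffices to pay for it once, at the gap of its runner-up.

Several limitations remain. Theorem 1 holds in expectation, has a $\log^2K$ gap-free term, and gives only a $\sqrt K$ term for noisy tied optimal actions. The lower bounds exhibit hard instances and do not say that every MDP is this hard. Theorem 3 has no factor $\log K$, so it concerns finite-time regret and not the asymptotic constant. Finally, we do not know whether the maximum over continuations in Definition 1 can be replaced by the optimal continuation.

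## Appendix A. Notations and Technical Lemmas

### A.1 Notations

Let $\mathcal F_k$ be generated by the first $k-1$ episodes. Write $d_k=d^{P,\pi_k}$, $d^*=d^{P,\pi^*}$, and
$$\mathrm{reg}_k=V_0^*-V_0^{\pi_k}=\sum_xd_k(x)\Delta(x),\qquad \mathcal R=\mathbb E\sum_{k=1}^K\mathrm{reg}_k .$$
A *path* consists of states and actions only. We write $\mathsf{Hel}(p,p')=\|\sqrt p-\sqrt{p'}\|_2^2$.

### A.2 Technical Lemmas

**Lemma 1 (Cesa-Bianchi and Lugosi, 2006, Theorem 11.8).** For any sequence of $\phi^k\in\{0,1\}^N$ and $y^k\in[0,H]$, and any $\theta\in\mathbb R^N$, the predictions (1) satisfy
$$\sum_{k=1}^K(y^k-\hat y^k)^2\le\sum_{k=1}^K(y^k-\langle\theta,\phi^k\rangle)^2+\|\theta\|_2^2+NH^2\log(1+K).$$

The cited theorem has no projection, but projecting onto $[0,H]$ can only decrease the left side.

The next lemma is a form of Hellinger subadditivity (compare Jayram, 2009).

**Lemma 2.** For any policy $\pi$, kernel $P'$ and state $s$,
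$$\Big(\sqrt{d^{P',\pi}(s)}-\sqrt{d^{P,\pi}(s)}\Big)^2\le10\sum_xd^{P,\pi}(x)\,\mathsf{Hel}(P_x,P'_x).$$
The sum is over $x_0$ and the pairs at steps before $H$.

*Proof.* For a path prefix ending in a pair $x$, let $p$ and $p'$ be its probabilities under $P$ and $P'$. Call $(\sqrt p-\sqrt{p'})^2$ its cost. Replacing the prefix by all its one-step extensions raises the total cost by exactly $\sqrt{pp'}\,\mathsf{Hel}(P_x,P'_x)$.

Start from $x_0$, which has cost zero, and keep extending every incomplete prefix with $p'\le4p$. The total cost is then at most $2\sum_xd^{P,\pi}(x)\mathsf{Hel}(P_x,P'_x)$.

Each remaining incomplete prefix has $p'>4p$. Its completions cost at most $p+p'\le5(\sqrt{p'}-\sqrt p)^2$ in total. So the complete paths cost at most the right side of the lemma. Apply the reverse triangle inequality in $\ell_2$ to the paths through $s$. ∎

### A.3 Variance bounds

Define
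$$y_h^*=\sum_{t=\tau_h}^{h-1}r(x_t)+V^*(s_h),\qquad G_h=\sum_{t\ge h}\Delta(x_t),$$
$$\zeta_t=r'_t+V^*(s_{t+1})-Q^*(x_t),\qquad M_h=\sum_{t=\tau_h}^{h-1}(r'_t-r(x_t))+\sum_{t\ge h}\zeta_t ,$$
with $V^*(s_{H+1})=0$.

**Lemma 3.** Under any policy $\pi$:

1. $y_h-y_h^*=M_h-G_h$.
2. $M_h$ has mean zero given the path up to $x_h$, and $\mathbb E^\pi[M_h^2\mid x_h=x]\le\mathtt{Var}^{\rm c}(x)$.
3. $\mathbb E^\pi[G_h^2]\le2H(V_0^*-V_0^\pi)$.

Moreover, $\mathtt{Var}^{\rm c}(x)\le7H^2$.

*Proof.* Telescoping gives
$$\sum_{t\ge h}\zeta_t=\sum_{t\ge h}r'_t-V^*(s_h)+G_h,\tag{3}$$
which proves part 1.

Given the path up to $x_h$, the earlier reward noises are centered, independent of each other, and independent of the future. The $\zeta_t$ are martingale differences with conditional variances $\mathtt{Var}^*(x_t)$. Hence $\mathbb E^\pi[M_h^2\mid x_h=x]$ is the expectation in Definition 1. This proves part 2.

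For part 3, note that $G_h^2\le2\sum_{t\ge h}\Delta(x_t)G_t$. Also, $\mathbb E^\pi[G_t\mid x_1,\dots,x_t]=V^*(s_t)-Q^\pi(x_t)\le H$. Thus $\mathbb E^\pi G_h^2\le2H\,\mathbb E^\pi G_h\le2H(V_0^*-V_0^\pi)$.

The same argument gives $\mathbb E^\pi[G_h^2\mid x_h=x]\le2H^2$. By (3), the forward part of $\mathtt{Var}^{\rm c}(x)$ is at most $2H^2+4H^2$. The past part is at most $H^2$, because $\sigma^2(x_t)\le Hr(x_t)$ and $\sum_tr(x_t)\le H$ on every possible path. ∎

## Appendix B. Proof of main theorem

### B.1 Good episodes and the comparator

Call episode $k$ *good* if
$$\Big|\sqrt{\hat P^k_x(s')}-\sqrt{P_x(s')}\Big|\le\sqrt{\iota/n_k(x)}\quad\text{for all }x,s'.$$
Episode $1$ is good. Let $T$ be the largest $k\le K$ such that episodes $1,\dots,k$ are all good. Then $\{k\le T\}\in\mathcal F_k$.

For the mean $\hat p$ of $n$ independent Bernoulli$(p)$ variables, Chernoff's bound gives $\mathbb P[n\,\mathsf{kl}(\hat p,p)>\iota]\le2e^{-\iota}$. Also $\mathsf{kl}(\hat p,p)\ge(\sqrt{\hat p}-\sqrt p)^2$. A union bound over at most $S^2AHK$ triples $(x,s',n)$ yields $\mathbb P[T<K]\le1/K$.

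Let $P^\circ$ mix $P$ with the uniform kernel, giving the latter weight $1/K$. The entries of $\sqrt{P^\circ}$ and $\sqrt P$ differ by at most $K^{-1/2}$. So both $P$ and $P^\circ$ lie in $\mathcal P_k$ for $k\le T$.

Let $u^\circ$ be the occupancy measure of the uniform policy under $P^\circ$, and set
$$u=(1-1/K)\,d^*+u^\circ/K .$$
By convexity, $u\in\mathcal Q_k$ for $k\le T$. Every coordinate satisfies $u[j]\ge1/(SAK^2)\ge e^{-\iota}$.

Define the drift
$$D_k=\sum_j\frac{u[j]}{q_k[j]}\,f_k[j].$$

### B.2 Upper-bounding the drift

**Lemma 4.** On every sample path,
$$\sum_{k\le T}D_k\le16SAH^2+15\iota\sum_j\beta_{T+1}[j]+4H\sum_{k\le T}\sum_se_k(s).$$

*Proof.* In this proof only, redefine $q_{T+1}=u$. Let $\Psi_k=\sum_j\beta_k[j]u[j]/q_k[j]$.

Fix $k\le T$. We suppress $k$ and $j$, and mark quantities of episode $k+1$ by a superscript $+$. We have
$$\sum_j\Big(\frac{\beta-f}{q}-\frac{\beta^+}{q^+}\Big)(u-q^+)\ge0 .$$
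For $k<T$ this is first-order optimality in (2), since $u\in\mathcal Q_{k+1}$. For $k=T$ it is trivial. Rearranging gives
$$D_k\le\Psi_k-\Psi_{k+1}+\sum_j\beta^+\Big(1-\frac{(\beta-f)q^+}{\beta^+q}\Big).\tag{4}$$

Since $|g|\le2H$, $0\le b\le2H$ and $\beta\ge8H$, we have $|f|\le\beta/2$. By $1-z\le\log(1/z)$, each summand in (4) is at most
$$\beta^+\log\frac{\beta^+}{\beta-f}+\beta^+\log\frac q{q^+}.\tag{5}$$

*The first term of (5).* Put $\delta=\beta^+-\beta+f$. By $\log(1+z)\le z$, this term is at most
$$\frac{\beta^+\delta}{\beta-f}=\delta+\frac{\delta^2}{\beta-f}.$$
We have $\beta^+-\beta\le g^2/(2\beta)\le|g|/8$, so $\delta^2\le3g^2+2b^2$. Hence
$$\frac{\delta^2}{\beta-f}\le\frac{6g^2}\beta+b\le13\iota(\beta^+-\beta)+b .$$
The last step uses $g^2=\iota(\beta^+-\beta)(\beta^++\beta)$ and $\beta^+\le33\beta/32$.

The first term is therefore at most $g+2b+14\iota(\beta^+-\beta)$. When we sum over $j$, the signals cancel, and $\sum_jb_k[j]=2H\sum_se_k(s)$.

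*The second term of (5).* Put $\lambda_k=\log(1/q_k[j])\ge0$. Since $\beta_k$ is nondecreasing,
$$\sum_{k\le T}\beta_{k+1}(\lambda_{k+1}-\lambda_k)\le\sum_{k\le T}(\beta_{k+1}\lambda_{k+1}-\beta_k\lambda_k)\le\beta_{T+1}\log\frac1{u[j]}\le\iota\beta_{T+1}.$$

Finally, $\Psi_{T+1}\ge0$ and $\Psi_1\le8H\sum_s2SA\,u(s)\le16SAH^2$. Summing (4) over $k\le T$ proves the lemma. ∎

Inequality (4) and $|D_k|\le\Psi_k/2$ also give $\Psi_{k+1}\le\frac32\Psi_k+\sum_j\beta_{k+1}[j]$. So $D_k\mathbf 1\{k\le T\}$ is bounded, and we may take expectations.

### B.3 Lower-bounding the drift

**Lemma 5.** On $\{k\le T\}$, we have $\mathbb E[D_k\mid\mathcal F_k]\ge\mathrm{reg}_k-4H^2/K$.

*Proof.* We suppress $k$. Let $\mathrm{Adv}(s,a)=Q^\pi(s,a)-V^\pi(s)$ at reachable states, and let it be $0$ elsewhere. Then $|\mathrm{Adv}|\le H$, and $\mathrm{Adv}$ vanishes at states with one action.

Suppose the learner plays $a$ at a decision state $s\in\mathcal S_h$. The signals at $s$ contribute to $D_k$ the amount
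$$w_h(y_h-\hat y_h)(1-\pi(a|s))\Big(\frac{u(s,a)}{q(s,a)}-\frac{u(s)-u(s,a)}{q(s)-q(s,a)}\Big)=\frac{w_h(y_h-\hat y_h)}{q(s)}\Big(\frac{u(s,a)}{\pi(a|s)}-u(s)\Big).$$

Given the path up to $(s,a)$, the mean of $y_h-\hat y_h$ is $Q^\pi(s,a)$ plus a quantity that does not depend on $a$. The last bracket has mean zero under $a\sim\pi(\cdot|s)$, so that quantity cancels. With $\rho(s)=d_k(s)/q(s)$, and after adding the bonuses, we get
$$\mathbb E[D_k\mid\mathcal F_k]=\sum_{(s,a)\in\mathcal X}u(s,a)\Big(w_h\rho(s)\mathrm{Adv}(s,a)+\frac{2He(s)}{q(s)}\Big),$$
where $h$ is the step of $s$.

Let $\gamma=1/(4H)$. Let $\bar\rho(s)$ be the projection of $\rho(s)$ onto $[1-\gamma,1+\gamma]$, and set $\bar\rho(s)=1$ at states with one action. Since $P\in\mathcal P_k$, we have $|\rho(s)-\bar\rho(s)|\le e(s)/q(s)$ at decision states. Since $w_h|\mathrm{Adv}|\le2H$, it follows that
$$\mathbb E[D_k\mid\mathcal F_k]\ge F(u):=\sum_{s,a}u(s,a)\,w_h\,\bar\rho(s)\,\mathrm{Adv}(s,a).$$

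The functional $F$ is linear, and $F(u^\circ)\ge-\frac52H^2$. It remains to bound $F(d^*)$.

Let $W=V^*-V^\pi\ge0$ and $\ell_h=\sum_{s\in\mathcal S_h}d^*(s)W(s)$, with $\ell_{H+1}=0$. At reachable states,
$$\mathrm{Adv}(s,\pi^*(s))=W(s)-P_{s,\pi^*(s)}W .$$
Since $W\ge0$,
$$F(d^*)\ge\sum_{h=1}^Hw_h\big((1-\gamma)\ell_h-(1+\gamma)\ell_{h+1}\big).$$
For $h\ge2$, the coefficient of $\ell_h$ is $1/H-\gamma(w_h+w_{h-1})\ge0$. The coefficient of $\ell_1=\mathrm{reg}_k$ is $(1+1/H)(1-\gamma)\ge1$. Hence $F(d^*)\ge\mathrm{reg}_k$, and
$$F(u)\ge(1-1/K)\,\mathrm{reg}_k-\frac{5H^2}{2K}\ge\mathrm{reg}_k-\frac{4H^2}K .\qquad∎$$

### B.4 Estimating bonuses and signals

**Lemma 6.** For every decision state $s$, we have $\mathbb E\sum_{k\le T}e_k(s)\le3600S^2AH^2\iota^2$.

*Proof.* Let $k\le T$ and $P'\in\mathcal P_k$. Then $\mathsf{Hel}(P_x,P'_x)\le9S\iota/n_k(x)$, so Lemma 2 gives
$$\Big(\sqrt{d^{P',\pi_k}(s)}-\sqrt{d_k(s)}\Big)^2\le\epsilon_k:=90S\iota\sum_x\frac{d_k(x)}{n_k(x)} .$$

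The measure $q_k$ is itself the occupancy measure of $\pi_k$ under some kernel in $\mathcal P_k$. So $z=|\sqrt{d^{P',\pi_k}(s)}-\sqrt{q_k(s)}|$ satisfies $z^2\le4\epsilon_k$. Moreover,
$$|d^{P',\pi_k}(s)-q_k(s)|\le2z\sqrt{q_k(s)}+z^2\le\frac{q_k(s)}{4H}+5Hz^2 .$$
Thus $e_k(s)\le20H\epsilon_k$.

For each of the at most $SAH$ pairs in the sum,
$$\mathbb E\sum_k\frac{d_k(x)}{n_k(x)}=\mathbb E\sum_k\frac{\mathbf 1\{x\text{ is visited in episode }k\}}{n_k(x)}\le2+\log K\le2\iota .$$
Combining these bounds proves the lemma. ∎

For $x=(s,a)\in\mathcal X$, define
$$\bar N(x)=\mathbb E\sum_{k=1}^Kd_k(x)(1-\pi_k(a|s))^2\le K.$$

**Lemma 7.** There are numbers $B(x)\ge0$ such that
$$\mathbb E\sum_{k=1}^Kg_k(x)^2\le12\,\mathtt{Var}^{\rm c}(x)\bar N(x)+B(x),\qquad\sum_xB(x)\le120H^2\mathcal R+48SAH^4\iota .$$

*Proof.* Let $\theta$ have entries $r(x)$ and $V^*(s)$ at reachable pairs and states, and $0$ elsewhere. Then $\theta\in[0,H]^N$ and $y_h^*=\langle\theta,\phi_h\rangle$.

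Fix $h$, suppress the episode index, and put $\eta_h=\hat y_h-y_h^*$. This is determined by $\mathcal F_k$ and the path up to $s_h$. By Lemma 3,
$$y_h-\hat y_h=M_h-G_h-\eta_h .$$
Lemma 1 therefore gives
$$\sum_k\big(\eta_h^2-2\eta_h(M_h-G_h)\big)\le NH^2(1+\log(1+K))\le2SAH^3\iota .$$

We have $\mathbb E[\eta_hM_h]=0$ and $2|\eta_hG_h|\le\eta_h^2/2+2G_h^2$. Lemma 3 also gives $\mathbb E\sum_kG_h^2\le2H\mathcal R$. Hence
$$\mathbb E\sum_k\eta_h^2\le4SAH^3\iota+8H\mathcal R .$$

Since $w_h\le2$,
$$g_k(x)^2\le12\cdot\mathbf 1\{x_h=x\}\big((1-\pi_k(a|s))^2M_h^2+G_h^2+\eta_h^2\big).$$
Part 2 of Lemma 3 bounds the term with $M_h^2$. Take $B(x)=12\,\mathbb E\sum_k\mathbf 1\{x_h=x\}(G_h^2+\eta_h^2)$, and sum over the pairs at each of the $H$ steps. ∎

### B.5 Final calculations

Episodes after $T$ contribute at most $HK\,\mathbb P[T<K]\le H$ to $\mathcal R$. Also,
$$\iota\beta_{T+1}[x,\pm]\le8H\iota+\sqrt{\iota\textstyle\sum_{k\le K}g_k(x)^2}.$$
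Lemmas 4–7 and Jensen's inequality give
$$\mathcal R\le30\sum_{x\in\mathcal X}\sqrt{12\,\iota\,\mathtt{Var}^{\rm c}(x)\bar N(x)}+30\sum_{x\in\mathcal X}\sqrt{\iota B(x)}+O(S^3AH^4\iota^2).\tag{6}$$
By Cauchy–Schwarz and AM–GM, the second sum is at most
$$30\sqrt{SAH\iota\textstyle\sum_xB(x)}\le\mathcal R/4+O(SAH^3\iota).$$

Next we show that
$$\sum_{x\in\mathcal X}\bar\Delta(x)\bar N(x)\le2\mathcal R.\tag{7}$$
Suboptimal pairs contribute at most $\mathcal R$, because $\bar N(x)\le\mathbb E\sum_kd_k(x)$. Each state has at most one optimal action $a$ with $\bar\Delta(s,a)>0$. For that action,
$$\bar\Delta(s,a)\,d_k(s,a)(1-\pi_k(a|s))^2\le\bar\Delta(s,a)\sum_{b\ne a}d_k(s,b)\le\sum_{b\ne a}d_k(s,b)\Delta(s,b).$$
So optimal pairs also contribute at most $\mathcal R$, which proves (7).

Each term in the first sum of (6) satisfies
$$30\sqrt{12\,\iota\,\mathtt{Var}^{\rm c}(x)\bar N(x)}\le\frac{\bar\Delta(x)\bar N(x)}4+10800\min\Big\{\frac{\mathtt{Var}^{\rm c}(x)\iota}{\bar\Delta(x)},\sqrt{\mathtt{Var}^{\rm c}(x)K\iota}\Big\}.$$
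The first entry of the minimum comes from AM–GM, and the second from $\bar N(x)\le K$.

By (7), the multiples of $\mathcal R$ on the right side of (6) total at most $3\mathcal R/4$. Moving them to the left proves Theorem 1. ∎

## Appendix C. Regret Lower Bounds

Both constructions reserve two states per step, a *corridor* and a *sink*. Each has one action and zero reward, and the sink leads to the next sink. Unused states have one action.

The corridor sends the learner to a uniformly random one of $m$ target states spread over the steps. If $m'$ targets lie ahead, it moves to each target of the next step with probability $1/m'$, and otherwise to the next corridor state.

For any algorithm, the expected regret equals $\sum_x\Delta(x)\,\mathbb E[N(x)]$, where $N(x)$ counts plays of $x$.

### C.1 Proof of Theorem 2

**Noise.** Let $Z$ have density $p(z)=30z^2(1-z)^2$ on $[0,1]$, so that $\mathbb V[Z]=1/28$. Let $p_t$ be $p$ shifted by $t$.

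The function $\sqrt p$ is absolutely continuous on $\mathbb R$, with $\|(\sqrt p)'\|_2^2=10$. Hence $\mathsf{Hel}(p,p_t)\le10t^2$. Bounding KL divergence by $\chi^2$ divergence gives
$$\mathsf{KL}\Big(p\,\Big\|\,\frac{p+p_t}2\Big)\le\int\frac{(p-p_t)^2}{2(p+p_t)}\le\mathsf{Hel}(p,p_t)\le10t^2.\tag{8}$$

**Construction.** Place $\lfloor S/2-1\rfloor$ targets at each of the steps $1,\dots,H-1$. The initial distribution and the corridor select one uniformly.

Target $i$ has one action, which pays $\sqrt{L_i}\,Z$ and leads to decision state $i$. There, action $a$ pays $H/4-\Delta_{i,a}+\sqrt{L_{i,a}}\,Z'$ and leads to the sink. Here $Z'$ is an independent copy of $Z$.

The total reward lies in $[0,3H/4]$, and the gaps and variances are as stated. Since no decision state is a checkpoint, an episode reveals only its path and $Y$.

**Change of measure.** Fix a suboptimal $x=(i,a)$ with $\mathtt{Var}^{\rm c}(x)>0$, and write $\Delta=\Delta_{i,a}$. Build a second MDP by adding to the reward of $x$ an independent variable equal to $0$ or $4\Delta$ with equal probability. Total rewards remain at most $H$. Every other action at $i$ now has gap at least $\Delta$.

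Apply (8) to whichever of the two noises is larger. Adding the other noise can only reduce divergence. So one play of $x$ contributes divergence at most
$$\frac{160\Delta^2}{\max\{L_i,L_{i,a}\}}\le\frac{12\Delta^2}{\mathtt{Var}^{\rm c}(x)}.$$
By the chain rule, the laws $\mathbb P$ and $\mathbb P'$ of the two interactions satisfy
$$\mathsf{KL}(\mathbb P\|\mathbb P')\le12\Delta^2\,\mathbb E[N(x)]/\mathtt{Var}^{\rm c}(x).$$

Let $E=\{N(x)\ge K/(4m)\}$. Markov's inequality and the regret assumption give $\mathbb P[E]\le4m/(K^{1/4}\Delta)$.

By Chebyshev's inequality, state $i$ is visited fewer than $K/(2m)$ times with probability at most $4m/K$. Otherwise, on $E^c$, the other actions at $i$ are played at least $K/(4m)$ times. The regret assumption for the second MDP then gives
$$\mathbb P[E]+\mathbb P'[E^c]\le\frac{8m}{K^{1/4}\Delta}+\frac{4m}K\le\frac{9m}{K^{1/4}\Delta}\le\frac12K^{-1/8}.$$

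The Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) says that the left side is at least $\frac12e^{-\mathsf{KL}(\mathbb P\|\mathbb P')}$. Thus $\mathsf{KL}(\mathbb P\|\mathbb P')\ge\frac18\log K$, and
$$\Delta\,\mathbb E[N(x)]\ge\frac{\mathtt{Var}^{\rm c}(x)\log K}{96\Delta}.$$
Summing over $x$ proves the theorem. ∎

### C.2 Proof of Theorem 3

It suffices to treat $L=1$ with total rewards in $[0,1]$. Multiplying all rewards by $\sqrt L\le H$ then gives the general case. Let $\kappa=\lceil\log_2(64m)\rceil$, and choose $c$ so that $\Delta\le1/(100\kappa^2)$.

**Two priors.** Let $X+\kappa\sim\mathrm{Binomial}(2\kappa,1/2)$ and $\theta=\Delta(2X^2-1)$. Let $\nu_0$ be the law of $\theta$ given that $X$ is odd, and $\nu_1$ its law given that $X$ is even.

A finite difference of order $2\kappa$ annihilates every polynomial $f$ of degree below $2\kappa$, so $\mathbb E[(-1)^Xf(X)]=0$ for such $f$. The priors therefore have these properties:

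- Their moments of order below $\kappa$ agree. Call their common mean $\bar\theta$.
- Under both, $|\theta|\le2\kappa^2\Delta\le1/50$.
- Under $\nu_0$, $\theta\ge\Delta$.
- Under $\nu_1$, $\theta=-\Delta$ with probability $p=2\binom{2\kappa}\kappa4^{-\kappa}\ge\kappa^{-1/2}$, and $\theta\ge7\Delta$ otherwise.

**Construction.** Given $\theta_1,\dots,\theta_m$, define an MDP whose initial state has two actions.

- *Exit* pays $\frac12+\bar\theta+p\Delta/2$ and leads to the sink.
- *Enter* pays $0$ and leads, directly or through the corridor, to a uniformly random target. There are $S-2$ targets at each of the steps $2,\dots,H$.

At target $i$, the *safe* action pays $\frac12$, and the *noisy* action pays a Bernoulli$(\frac12+\theta_i)$ reward. Both lead to the sink.

Draw the $\theta_i$ independently from $\nu_b$, where $b\in\{0,1\}$. Then
$$Q^*(\text{enter})=\frac12+\frac1m\sum_i(\theta_i)_+$$
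has mean $\frac12+\bar\theta+bp\Delta$.

Call the draw *typical* if this value is within $p\Delta/4$ of its mean. By Chebyshev's inequality, a draw is atypical with probability at most $16\kappa^5/m$. This is at most $1/32$ for $m\ge m_0$.

In a typical draw, optimal actions are unique. The suboptimal initial action has gap at least $p\Delta/4$. It is *enter* if $b=0$ and *exit* if $b=1$.

**The two sums.** *Exit* and the safe actions have $\mathtt{Var}^{\rm c}=0$. The noisy actions have $\mathtt{Var}^{\rm c}\le1/4$.

From *enter* until a target is reached, $V^*$ evolves as a martingale. The expected one-step variances on that stretch therefore add up to the variance of $V^*$ at the target, which is at most $\kappa^4\Delta^2$. So $\mathtt{Var}^{\rm c}(\text{enter})\le1/2$.

For typical draws, it follows that
$$b=0:\quad\Gamma_{\rm sub}\le\frac{2\sqrt\kappa}\Delta,\quad\Gamma_{\rm opt}\le\frac m{4\Delta};\qquad\qquad b=1:\quad\Gamma_{\rm sub}\le\frac m{4\Delta}.$$

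**Indistinguishability.** Put
$$\epsilon=4\kappa^2\Delta,\qquad n_0=2\Big\lfloor\frac{\kappa}{24\epsilon^2}\Big\rfloor,\qquad n=\frac{mn_0}2 .$$
Then $n_0\epsilon^2\le\kappa/12$, $\ n_0\ge52\kappa$, $\ n_0\ge1/(384\kappa^3\Delta^2)$, and $2n\le m/\Delta^2\le K$.

Generate the noisy rewards at each target in advance. Code the first $n_0$ at one target as signs $z_l\in\{\pm1\}$. Their mean is $t=2\theta_i$, and $|t|\le\epsilon$.

Their density relative to uniform signs is $\Lambda_t=\prod_l(1+tz_l)$. Under uniform signs, $\mathbb E[\Lambda_t\Lambda_{t'}]=(1+tt')^{n_0}$.

Let $\omega$ be the difference of the two prior laws of $t$. By Cauchy–Schwarz and moment matching, the total variation distance between the two mixtures satisfies
$$\mathrm{TV}^2\le\frac14\sum_{r\ge\kappa}\binom{n_0}r\Big(\int t^r\,d\omega\Big)^2\le\sum_{r\ge\kappa}\Big(\frac{e\,n_0\epsilon^2}r\Big)^r\le\sum_{r\ge\kappa}4^{-r}\le4^{1-\kappa}.$$
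The targets are independent. So the two laws of the whole $m\times n_0$ table of rewards are within $m2^{1-\kappa}\le1/32$ in total variation.

Also generate in advance the target reached on each entry. Let $B$ be the event that no target occurs more than $n_0$ times among the first $n$. Each count has mean $n_0/2$, so Chernoff's bound gives $\mathbb P[B^c]\le me^{-n_0/6}\le1/32$.

Let $E$ be the event that the learner enters at least $n$ times. The event $E\cap B$ is determined by the table, the sequence of targets and the learner's own randomness. The last two are independent of the table and have the same law under both priors. Writing $\mathbb P_b$ for the joint law under $\nu_b$, we obtain $|\mathbb P_0[E]-\mathbb P_1[E]|\le1/16$. Therefore
$$\mathbb P_0[E\text{ and typical}]+\mathbb P_1[E^c\text{ and typical}]\ge7/8 .$$

**Conclusion.** At least one of these two probabilities exceeds $1/4$.

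If the first does, some typical draw with $b=0$ has $\mathbb P[E]\ge1/4$. Its expected regret is at least
$$\frac14\cdot n\cdot\frac{p\Delta}4=\Omega\Big(\frac m{\kappa^{7/2}\Delta}\Big),$$
which is case (a).

If the second does, some typical draw with $b=1$ has $\mathbb P[E^c]\ge1/4$. On $E^c$ the learner exits at least $K-n\ge K/2$ times. Its expected regret is at least
$$\frac14\cdot\frac K2\cdot\frac{p\Delta}4\ge\frac{K\Delta}{32\sqrt\kappa},$$
which is case (b). ∎
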